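\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}

\title{\bf A short proof of the learning rate of maximum correntropy criterion regression with vanishing scale parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum correntropy criterion regression (MCCR) with scale parameter $n^{\theta}$, $-\frac14<\theta<0$, was shown by Jing and Yang to converge at the rate $n^{-(8\theta+2)/(2+s)}$, where $s$ is the entropy exponent of the hypothesis space. Their proof quotes a localized concentration inequality for empirical processes. This paper gives a short proof from first principles under the same assumptions. An exponential moment of the error is bounded by one symmetrization and one geometric series, and Markov's inequality then gives the rate with explicit constants.
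\end{abstract}

\section{Introduction}

Least squares regression is sensitive to heavy tails and outliers, and one remedy is to use a bounded loss. Maximum correntropy criterion regression (MCCR) uses the loss $\sigma^2(1-e^{-t^2/\sigma^2})$, which discounts large residuals more strongly as the scale parameter $\sigma$ decreases. Learning rates for large $\sigma$ were obtained in \citet{Feng15}, and for fixed $\sigma$ and mixtures of symmetric stable noises in \citet{FengYing}. The link between small $\sigma$ and modal regression was developed in \citet{Feng20}. For symmetric noises with positive Fourier transforms, \citet{JY} proved that the squared $L^2$ error is of order $n^{-(8\theta+2)/(2+s)}$ when $\sigma=n^\theta$ and $-\frac14<\theta<0$. This is their main theorem, and it is the result proved again here.

The probabilistic work in \citet{JY} is done by an inequality quoted from \citet{WYZ}. That inequality belongs to the theory of local Rademacher complexities, whose standard route passes through Talagrand's concentration inequality, peeling, symmetrization, contraction, an entropy integral and a fixed-point equation (see \citet{BBM}, and \citet{vdL} for a recent account).

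A lighter route uses the offset Rademacher processes of \citet{RS} and \citet{LRS}, in which a negative quadratic term does the localization. It was extended in \citet{ZH}, \citet{Vij}, \citet{Duan} and \citet{KRV}, and it is the earlier work closest to ours. The deviation bounds of \citet{LRS} concern the square loss and require a separate lower isometry estimate. Those of \citet{Vij} concern convex losses and use contraction. Those of \citet{KRV} assume a curvature inequality for the empirical risk, and use contraction and an exponential Efron--Stein inequality. The correntropy loss is not convex, and curvature is available only for its population risk. The chaining bound of \citet{BGS} works with population curvature, but it requires covers in a deterministic metric that controls the loss pointwise.

Our proof follows the offset idea and needs none of these additional tools. We subtract a small multiple of $(f-f^*)^2$ from the excess loss and record the differences of the resulting function across two samples in a vector $v(f)\in\R^n$. This one vector serves three purposes. First, exchanging observations between the samples changes the signs of its coordinates. Second, a Lipschitz estimate for $f\mapsto v(f)$ turns population curvature into the offset $-2|v(f)|^2$. Third, the same estimate bounds the covering numbers of the set of these vectors. What remains is a short chaining lemma in $\R^n$, which we prove in full.

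Section 2 recalls the estimator. Section 3 contains the assumptions, the results and their proofs, and Section 4 concludes.

\section{Definition of MCCR}

Let $X$ take values in a compact metric space $\cX$, and let
\[
Y=f^*(X)+\varepsilon .
\]
The sample $z=(z_i)_{i=1}^n$ consists of independent copies $z_i=(x_i,y_i)$ of $(X,Y)$. For $\sigma>0$, the correntropy induced loss and its population and empirical risks are
\[
l_\sigma(t)=\sigma^2\bigl(1-e^{-t^2/\sigma^2}\bigr),\qquad
\cE^\sigma(f)=\E\, l_\sigma(Y-f(X)),\qquad
\cE^\sigma_z(f)=\frac1n\sum_{i=1}^n l_\sigma(y_i-f(x_i)).
\]
Differentiation gives $\|l_\sigma'\|_\infty=\sqrt{2/e}\,\sigma\le\sigma$. The hypothesis space $\cH$ is a compact subset of $C(\cX)$ whose members satisfy $\|f\|_\infty\le M$, where $M>0$. The MCCR estimator is any measurable choice of
\begin{equation}\label{eq:est}
f_z\in\mathop{\arg\min}_{f\in\cH}\cE_z^\sigma(f).
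\end{equation}

\section{MCCR under mixtures of symmetric noises}

\subsection{Definitions and assumptions}

We write $\|f\|^2=\E f(X)^2$ for the squared $L^2_{\rho_\cX}$ norm, $|v|$ for the Euclidean norm, and $\widehat p(\xi)=\int e^{-\mathrm{i}\xi t}p(t)\,dt$ for the Fourier transform. The following definition and assumptions are those of \citet{JY}.

\begin{definition}[$l^2$-empirical covering number]
For $\eta>0$, let $\mathcal N_2(\cH,\eta)$ be the least $N$ such that, for every $k$ and all $t_1,\dots,t_k\in\cX$, the set $\cH$ is covered by $N$ closed balls of radius $\eta$, centered in $\cH$, for the pseudometric $\bigl(\frac1k\sum_{j=1}^k(f-g)^2(t_j)\bigr)^{1/2}$.
\end{definition}

\begin{assumption}[Mixture of symmetric noises]
Given $X=x$, the noise has density $p_x=\sum_{i=1}^K w_ip_{i,x}$, where the $w_i$ are positive and sum to one, and each $p_{i,x}$ is an even probability density.
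\end{assumption}

\begin{assumption}[Positive Fourier transforms]
Every $\widehat{p_{i,x}}$ is positive, and $\widehat{p_{i,x}}\ge C_{0,i}$ on $[-c_{0,i},c_{0,i}]$, where the constants $c_{0,i},C_{0,i}>0$ do not depend on $x$.
\end{assumption}

\begin{assumption}[Complexity]
For some $c>0$ and $s\in(0,2)$, we have $\log\mathcal N_2(\cH,\eta)\le c\eta^{-s}$ for all $\eta>0$.
\end{assumption}

The results involve the constants $b=\min\{c_{0,1},\dots,c_{0,K},\frac{\pi}{2M}\}$, $C_0=\sum_iw_iC_{0,i}$, and
\[
c_\sigma=\frac{2C_0b^3}{3\pi^{5/2}}\,\sigma^3e^{-\sigma^2b^2/4},\qquad
A_s=\frac{10}{1-2^{s/2-1}}.
\]
Unless stated otherwise, $\lesssim$ hides a constant depending only on $M,b,C_0,c$ and $s$.

\subsection{Results on convergence rates}

The two theorems are numbered as in \citet{JY}.

\begin{theorem}\label{thm:curv}
Let Assumptions 1 and 2 hold and let $f^*\in\cH$. For all $\sigma>0$ and $f\in\cH$,
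\[
c_\sigma\|f-f^*\|^2\le\cE^\sigma(f)-\cE^\sigma(f^*)\le\|f-f^*\|^2 .
\]
\end{theorem}

Thus $f^*$ minimizes the population risk, which grows quadratically away from it. The noise enters the main theorem only through the lower bound.

\begin{theorem}\label{thm:main}
Let Assumptions 1, 2 and 3 hold and let $f^*\in\cH$. For $\sigma>0$ and $n\ge1$, put
\[
\mu=\min\Bigl\{\frac{c_\sigma}{3\sigma},\frac1{4M}\Bigr\},\qquad m=\frac{n\mu^2}{16}.
\]
For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|f_z-f^*\|^2\le A_s\Bigl(\frac cm\Bigr)^{\frac2{2+s}}+\frac1m\log\frac1\delta .
\end{equation}
If $\sigma=n^\theta$ with $\theta\in(-\frac14,0)$, then on the same event
\begin{equation}\label{eq:rate}
\|f_z-f^*\|^2\lesssim n^{-\frac{8\theta+2}{2+s}}+n^{-(4\theta+1)}\log\frac1\delta .
\end{equation}
In particular, for any fixed $\delta_0\in(0,1)$ and all $\delta\le\delta_0$,
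\begin{equation}\label{eq:JY}
\|f_z-f^*\|^2\lesssim n^{-\frac{8\theta+2}{2+s}}\log\frac1\delta ,
\end{equation}
where the constant is that of \eqref{eq:rate} multiplied by $1+1/\log(1/\delta_0)$.
\end{theorem}

Inequality \eqref{eq:JY} is Theorem 2 of \citet{JY}. The dependence of the constant is left unspecified there, and Remark \ref{rem:delta} shows that it cannot stay bounded as $\delta\to1$. The form \eqref{eq:rate} is uniform over all $\delta\in(0,1)$, and its confidence factor multiplies only a term of lower order. The bound \eqref{eq:main} also gives the rate $n^{-2/(2+s)}$ for each fixed $\sigma$.

\subsection{Proofs of Theorems 1 and 2}

We begin with the lemma needed for Theorem \ref{thm:main}. Let $\tau$ be uniformly distributed on $\{-1,1\}^n$. Since $\cosh t\le e^{t^2/2}$,
\begin{equation}\label{eq:cosh}
\E\exp\bigl(\langle\tau,w\rangle-|w|^2/2\bigr)\le1\qquad\text{for all }w\in\R^n.
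\end{equation}

\begin{lemma}\label{lem:chain}
Let $a>0$ and $0<s<2$. Suppose that, for every $\eta>0$, the nonempty set $V\subset\R^n$ is covered by at most $\exp(a\eta^{-s})$ closed balls of radius $\eta$. Then
\[
\E\exp\sup_{v\in V}\bigl\{\langle\tau,v\rangle-2|v|^2\bigr\}\le\exp\bigl(A_sa^{\frac2{2+s}}\bigr).
\]
\end{lemma}

\begin{proof}
Put $r=a^{1/(2+s)}$. For each $j\ge0$, cover $V$ by at most $\exp(2^{js}r^2)$ balls of radius $2^{-j}r$, and let $\pi_jv$ be a center nearest to $v$. Then $v=\sum_{j\ge0}d_j(v)$, where $d_0(v)=\pi_0v$ and $d_j(v)=\pi_jv-\pi_{j-1}v$ for $j\ge1$. The map $d_j$ takes at most $N_j=\exp(2^{js+1}r^2)$ values, and
\[
|d_0(v)|^2\le2|v|^2+2r^2,\qquad |d_j(v)|\le3\cdot2^{-j}r\quad(j\ge1).
\]
Let $\lambda_j=2^{1+j(1+s/2)}$, so that $\sum_j1/\lambda_j\le1$, and define
\[
T_j=\max_{v\in V}\Bigl\{\lambda_j\langle\tau,d_j(v)\rangle-\tfrac12\lambda_j^2|d_j(v)|^2\Bigr\}-\log N_j .
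\]
Bounding the maximum of the exponentials by their sum and using \eqref{eq:cosh}, we get $\E e^{T_j}\le1$. With $q=2^{s/2-1}<1$, every $v\in V$ satisfies
\[
\langle\tau,d_j(v)\rangle
\le\frac{T_j+\log N_j}{\lambda_j}+\frac{\lambda_j}2|d_j(v)|^2
\le\frac{T_j}{\lambda_j}+10q^jr^2+2|v|^2\,\mathbf 1_{\{j=0\}} .
\]
The series $\sum_jT_j/\lambda_j$ converges absolutely, its terms being $O(q^j)$ for fixed $n$ and $r$. Summing over $j$ therefore gives
\[
\sup_{v\in V}\bigl\{\langle\tau,v\rangle-2|v|^2\bigr\}\le A_sr^2+\sum_jT_j/\lambda_j .
\]
Finally, by convexity, $\exp(\sum_jT_j/\lambda_j)\le1+\sum_j(e^{T_j}-1)/\lambda_j$, and the right side has expectation at most $1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:curv}}]
Let $\xi\sim N(0,2/\sigma^2)$, so that $e^{-t^2/\sigma^2}=\E\cos(\xi t)$. Since $p_x$ is even, $\int\cos(\xi(t-u))p_x(t)\,dt=\widehat{p_x}(\xi)\cos(\xi u)$. Hence
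\begin{equation}\label{eq:cos}
\int\bigl[l_\sigma(t-u)-l_\sigma(t)\bigr]p_x(t)\,dt=\sigma^2\,\E\bigl[\widehat{p_x}(\xi)(1-\cos(\xi u))\bigr].
\end{equation}
As $0\le\widehat{p_x}\le1$, the right side is at most $\sigma^2u^2\E\xi^2/2=u^2$. If $|u|\le2M$ and $|\xi|\le b$, then $\widehat{p_x}(\xi)\ge C_0$ and $|\xi u|\le\pi$, so that $1-\cos(\xi u)\ge2\xi^2u^2/\pi^2$. For such $u$, the right side of \eqref{eq:cos} is therefore at least
\[
\sigma^2\int_{-b}^bC_0\,\frac{2\xi^2u^2}{\pi^2}\cdot\frac{\sigma}{2\sqrt\pi}e^{-\sigma^2b^2/4}\,d\xi=c_\sigma u^2 .
\]
Take $u=f(x)-f^*(x)$ and integrate over $x$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
For $f\in\cH$, put $u_f=f-f^*$ and
\[
L_f(x,y)=\frac{l_\sigma(y-f(x))-l_\sigma(y-f^*(x))}{\sigma},\qquad
h_f(x,y)=L_f(x,y)-\mu\,u_f(x)^2 .
\]
Since $|l_\sigma'|\le\sigma$ and $4M\mu\le1$, we have $|h_f(x,y)-h_g(x,y)|\le2|f(x)-g(x)|$ for all $f,g\in\cH$. Let $z'$ be an independent copy of $z$, and define $v(f)\in\R^n$ by
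\[
v_i(f)=\frac{\mu}{16}\bigl(h_f(z_i')-h_f(z_i)\bigr).
\]
Then $v(f^*)=0$. As $\mu^2/32=m/(2n)$, we also have
\begin{equation}\label{eq:lip}
|v(f)-v(g)|^2\le\frac m{2n}\sum_{i=1}^n\bigl[(f-g)^2(x_i)+(f-g)^2(x_i')\bigr].
\end{equation}

First, apply \eqref{eq:lip} with $g=f^*$. The terms in $u_f(x_i)^2$ cancel, leaving
\[
\sum_{i=1}^nv_i(f)-2|v(f)|^2\ge\frac\mu{16}\sum_{i=1}^n\bigl[L_f(z_i')-2\mu\,u_f(x_i')^2-L_f(z_i)\bigr].
\]
Fix $z$ and take $f=f_z$. We have $\sum_iL_f(z_i)\le0$ by \eqref{eq:est}, and $\E_{z'}L_f(z_i')\ge3\mu\|u_f\|^2$ by Theorem \ref{thm:curv}. So the expectation of the right side over $z'$ is at least $m\|f_z-f^*\|^2$, and Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E\exp\bigl(m\|f_z-f^*\|^2\bigr)\le\E\exp\sup_{f\in\cH}\Bigl\{\sum_{i=1}^nv_i(f)-2|v(f)|^2\Bigr\}.
\end{equation}
The supremum is measurable because $\cH$ is separable and $v(f)$ is continuous in $f$.

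Second, exchanging $z_i$ with $z_i'$ preserves the law of $(z,z')$ and changes the sign of $v_i(f)$ for all $f$ at once. We may thus replace $\sum_iv_i(f)$ in \eqref{eq:jensen} by $\langle\tau,v(f)\rangle$, with $\tau$ independent of $(z,z')$. Condition on $(z,z')$. By \eqref{eq:lip} and Assumption 3, applied to the $2n$ points $x_i,x_i'$ at radius $\eta/\sqrt m$, the set $V=\{v(f):f\in\cH\}$ satisfies the hypothesis of Lemma \ref{lem:chain} with $a=cm^{s/2}$. Hence
\[
\E\exp\bigl(m\|f_z-f^*\|^2\bigr)\le\exp\bigl(A_sc^{\frac2{2+s}}m^{\frac s{2+s}}\bigr),
\]
and Markov's inequality gives \eqref{eq:main}.

For $\sigma=n^\theta\le1$ we have $\mu\gtrsim\sigma^2$, so $m\gtrsim n^{4\theta+1}$, which gives \eqref{eq:rate}. Then \eqref{eq:JY} follows from $4\theta+1\ge\frac{8\theta+2}{2+s}$ and $1\le\log(1/\delta)/\log(1/\delta_0)$.
\end{proof}

\begin{remark}[Sources of the ideas]
The Fourier argument for Theorem \ref{thm:curv} is that of \citet{JY}, who follow \citet{Fan}. We have only shortened it by reading both bounds from \eqref{eq:cos}. Lemma \ref{lem:chain} is an exponential-moment form of the offset chaining bounds in \citet[Lemmas 5--7]{LRS}. Combining the levels of a chain by convexity or H\"older's inequality is a classical device (see \citet{BK}), and chaining on a double sample appears in \citet{AB}. Splitting a shifted process into a part that changes sign under exchanges and a part that does not is done in \citet{LRS} and \citet[Lemma 5]{ZH}. Symmetrization inside a Laplace transform is used in \citet{LR}, \citet{Vij} and \citet{KRV}. The saving here comes from keeping the loss and the quadratic correction together in $v(f)$ and using the length of this same vector as the offset. No separate quadratic process is then left to control.
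\end{remark}

\begin{remark}[Values of $\delta$ near one]\label{rem:delta}
No single constant makes \eqref{eq:JY} valid for all $\delta\in(0,1)$, however large $n$ is. Let $\cX=\{0\}\cup\{2^{-k}:k\ge1\}$ with $\mathbb P(X=2^{-k})=2^{-k}$, let $f^*=0$, and let the noise be standard Gaussian and independent of $X$. Let $\cH$ consist of all $f$ with $f(x)\in\{0,x\}$ for every $x$. This set is compact in $C(\cX)$. Distinguishing its members only at the points $x>\eta$ gives $\log\mathcal N_2(\cH,\eta)\le1/\eta$, so all the assumptions hold. Choose a minimizer in \eqref{eq:est} with $f_z(x)=x$ at every unobserved point. At least one of $2^{-1},\dots,2^{-n-1}$ is unobserved, so $\|f_z-f^*\|^2\ge8^{-n-1}$ for every sample, whereas $\log(1/\delta)\to0$ as $\delta\to1$.
\end{remark}

\section{Conclusion}

The rate $n^{-(8\theta+2)/(2+s)}$ of \citet{JY} has been derived under their assumptions, for all $\theta\in(-\frac14,0)$ and $s\in(0,2)$. The only probabilistic inequalities used are Jensen's inequality, Markov's inequality and \eqref{eq:cosh}. The proof also explains the range of $\theta$. The loss has Lipschitz constant of order $\sigma$, and the risk has curvature at least of order $\sigma^3$. The effective sample size $m$ in the bound is therefore of order $n(\sigma^3/\sigma)^2=n^{4\theta+1}$, which tends to infinity exactly when $\theta>-\frac14$.

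\end{document}
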